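\documentclass[11pt,a4paper]{article}
\usepackage{mathrsfs,amsmath,amsfonts,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\di}{\mathrm{d}}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\KL}{\mathscr D_{\rm KL}}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\Z}{\mathsf Z}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\dv}{div}

\title{Global Convergence of Bayesian Neural Networks trained with Symmetrized Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide two-layer Bayesian neural networks trained by variational inference obey a law of large numbers and a central limit theorem. Whether the training reaches a global optimum was left open. We show that the answer depends on how the permutation symmetry of the neurons is treated. With the usual regularized evidence lower bound, the limiting dynamics can miss the global maximum, and it never approaches the posterior except in a trivial case. If the Gaussian variational distribution is symmetrized and the neurons share one trained variance, then stochastic gradient descent converges to the tempered posterior itself. For the idealized, \emph{Bayes-by-Backprop} and \emph{Minimal VI} schemes with $N$ neurons, the Kullback-Leibler divergence after $\lfloor Nt\rfloor$ iterations is $O(N(\log t)^{-\beta})$ for every $\beta<1$, with high probability and up to a time $t$ polynomial in $N$. The result requires no Langevin noise, no reweighting of the neurons, no log-concavity and no smallness of the initial variance. Its proof rests on a conservation law that links the trained variance to the entropy of the distribution of the means.
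\end{abstract}

\tableofcontents

\section{Introduction}

Variational inference (VI) fits a Bayesian neural network (BNN) by running stochastic gradient descent (SGD) on the evidence lower bound (ELBO), usually over Gaussian distributions that factorize over the neurons \cite{bbb}. For wide networks the plain ELBO can lead back to the prior predictions \cite{coker}, and Huix et al.\ \cite{huix22} proposed to divide its Kullback-Leibler (KL) term by the number $N$ of neurons. In this regime, Descours, Huix, Guillin, Michel, Moulines and Nectoux proved a law of large numbers \cite{lln} and a central limit theorem \cite{clt} for three algorithms: an idealized SGD, \emph{Bayes-by-Backprop} (BbB) and \emph{Minimal VI} (MiVI). Both theorems concern bounded intervals of rescaled time. The introduction of \cite{clt} identifies convergence to a global optimum as the purpose of this theory, and leaves it open.

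Behind this question lies a stronger one: does the training recover the posterior? Two obstacles stand in the way. The objective is not convex in the variational parameters, and a product of Gaussians may be far from the posterior even at the optimum. We show that both obstacles disappear after two changes. The variational distribution is averaged over the permutations of the neurons, as suggested by Gelberg et al.\ \cite{gelberg}, and all neurons use the same variance, which is still trained.

The mechanism is the following. A symmetrized network sees the distribution $\mu$ of the means and the standard deviation $\sigma$ only through the convolution $\mu*\mathfrak N(0,\sigma^2I_d)$. Spreading the means thus has the same effect as increasing the variance. This redundancy produces a quantity that is conserved by the infinite-width gradient flow,
\[
\int\mu_t\log\mu_t+\Lambda(\sigma_t),
\]
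where $\Lambda$ is explicit and increasing, with $\Lambda(0^+)=-\infty$. Now the means of a spurious stationary point are concentrated on a Lebesgue-null set. To approach such a set, the flow has to send $\sigma_t$ to $0$, and in that limit the restriction to Gaussian factors costs nothing.

Our contributions are the following.
\begin{itemize}
\item We prove the conservation law, and deduce that the infinite-width flow converges to the exact mean-field posterior, with an explicit rate (Theorem~\ref{th.flow}). This holds for every initial variance and every bounded, compactly supported initial density of the means.
\item We prove the same rate for the idealized, BbB and MiVI schemes at finite width, for the KL divergence per neuron to the posterior on $(\R^d)^N$ (Theorem~\ref{th.sgd}). The bound holds for every iterate up to a time that is a power of $N$. With a well-chosen initial variance, the error decays as a power of $N$.
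\item We answer the question negatively for the dynamics of \cite{lln,clt} (Theorem~\ref{th.neg}). It can miss the global maximum of its own objective. Moreover, it stays away from the posterior for all initializations and all data, unless the mean-field posterior equals the prior.
\end{itemize}

Section~\ref{sec.setting} describes the objective, the algorithms and the assumptions. Section~\ref{sec.main} states the results and outlines the argument. Section~\ref{sec.concl} discusses their limits. The proofs are in Appendices~\ref{app.pos} and~\ref{app.neg}.

\paragraph{Related works.}
The classical global convergence results for mean-field two-layer networks use homogeneity together with an assumption that the flow converges \cite{cb}, birth and death of neurons \cite{rjbv}, or Langevin noise \cite{mmn,nws,chizat}. The recent uniform-in-time estimates \cite{gns,gb} address a different question, the distance between a finite network and its limit. From the work on Langevin dynamics we borrow the comparison of the free energy with relative entropies \cite{nws,chizat,nitanda}.

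Symmetrized variational posteriors are due to \cite{gelberg}, where they are shown to improve the ELBO and are trained with another estimator of the entropy. The closeness of a permutation mixture to a product measure is studied by Han and Niles-Weed \cite{hnw}. We only need a crude bound of this kind, which we prove directly.

Symmetrization turns the problem into a nonlinear version of VI with Gaussian mixtures. The gradient flow for such mixtures was derived by Lambert et al.\ \cite{lambert}, whose convergence guarantees concern a single Gaussian and a log-concave target. For a fixed variance, Huix et al.\ \cite{huix24} prove a descent lemma and an approximation bound. Schemes with trained isotropic variances, shared or not, are developed and tested in \cite{plk}. Blob methods \cite{ccp,ceht} are related, and are analyzed by sending the bandwidth to zero by hand.

The closest technique is the joint-entropy method, introduced for Stein variational gradient descent by Banerjee, Balasubramanian and Ghosal \cite{bbg}. Balasubramanian \cite{bala} applies it to kernel-smoothed scores. Under regularity assumptions along the trajectory, he obtains time-averaged bounds with a bias that depends on the bandwidth. Our use of the Jacobian of the $N$-particle dynamics, and the second item of Theorem~\ref{th.sgd}, are in this spirit. The link between symmetries and conservation laws of gradient descent is well known \cite{kunin}, and the computation behind our law is a flow interchange in the sense of \cite{mms}. To our knowledge, the law itself and the resulting convergence without bias are new, even for mixture VI with a fixed target.

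\section{Setting and mean-field objective}\label{sec.setting}

\subsection{Variational inference and symmetrized Evidence Lower Bound}

We write $\langle\varphi,p\rangle=\int\varphi\,\di p$ and identify measures with their densities. The density of $\mathfrak N(0,\sigma^2I_d)$ is $\gamma_\sigma$, and $\Z$ denotes a standard Gaussian vector of $\R^d$.

\paragraph{The network and its posterior}
Let $\pi$ be the distribution of the data $(x,y)\in\mathsf X\times\mathsf Y$, let $\|\cdot\|_\pi$ be the norm of $L^2(\pi)$, and let $s:\R^d\times\mathsf X\to\R$ be the activation function. For $\bw\in(\R^d)^N$, a probability measure $p$ on $\R^d$ and a function $f$ on $\mathsf X$, set
\[
f^N_{\bw}(x)=\frac1N\sum_{i=1}^Ns(w^i,x),\qquad f_p(x)=\langle s(\cdot,x),p\rangle,\qquad \mathfrak R(f)=\frac12\int(f(x)-y)^2\pi(\di x,\di y).
\]
The prior is $P_0^N=(P_0^1)^{\otimes N}$, with $P_0^1=e^{-v}$. Averaged over the data, the regularized ELBO of \cite{huix22,lln,clt} is
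\[
\mathrm E^N_{\rm lbo}(Q)=-\int\mathfrak R(f^N_{\bw})\,Q(\di\bw)-\frac1N\KL(Q|P_0^N).
\]
Its maximizer over all probability measures $Q$ is the tempered posterior
\[
\mathfrak P^N(\di\bw)\propto e^{-N\mathfrak R(f^N_{\bw})}P_0^N(\di\bw),
\]
which we simply call the posterior. More precisely,
\begin{equation}\label{eq.elbo}
\mathrm E^N_{\rm lbo}(\mathfrak P^N)-\mathrm E^N_{\rm lbo}(Q)=\frac1N\KL(Q|\mathfrak P^N).
\end{equation}

\paragraph{The symmetrized family}
For $\theta=(m,\rho)\in\R^{d+1}$, let $q_\theta^1=\mathfrak N(m,g(\rho)^2I_d)$, where $g(\rho)=\log(1+e^\rho)$. To $\bt=(\theta^1,\dots,\theta^N)$ we associate the usual product distribution, its average over all permutations $\varsigma$, and a mixture on $\R^d$:
\[
q^N_{\bt}=\bigotimes_{i=1}^Nq^1_{\theta^i},\qquad Q^N_{\bt}=\frac1{N!}\sum_{\varsigma}\bigotimes_{i=1}^Nq^1_{\theta^{\varsigma(i)}},\qquad \bar q_{\bt}=\frac1N\sum_{i=1}^Nq^1_{\theta^i}.
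\]
The random function $f^N_{\bw}$ has the same law under $q^N_{\bt}$ and $Q^N_{\bt}$. Symmetrization therefore changes the training objective, but not the way predictions are made. By Proposition~\ref{pr.post} below, maximizing $\mathrm E^N_{\rm lbo}(Q^N_{\bt})$ amounts for large $N$ to minimizing $\F(\bar q_{\bt})$, where
\[
\F(p)=\mathfrak R(f_p)+\KL(p|P_0^1)
\]
is the free energy. In other words, the average of the divergences $\KL(q^1_{\theta^i}|P_0^1)$ is replaced by the divergence of the average. We also set
\[
\G(p)=\F(p)-\inf\F,\qquad u_p(w)=v(w)+\int(f_p(x)-y)\,s(w,x)\,\pi(\di x,\di y).
\]

\subsection{Stochastic gradient descent and training algorithms}

The algorithms keep all the $\rho^i$ equal. We then write $\bt=(m^1,\dots,m^N,\rho)\in\R^{Nd+1}$ and $\sigma=g(\rho)$. Given $(x,y)$ and vectors $\hat z^j,z^j\in\R^d$, define $B(\bt)=(B^1,\dots,B^N,B^\rho)$ by
\begin{equation}\label{eq.B}
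\begin{gathered}
\mathsf r=\frac1N\sum_{j=1}^Ns(m^j+\sigma\hat z^j,x)-y,\\
B^i=\big(\mathsf r\,\nabla s(\cdot,x)+\nabla v+\nabla\log\bar q_{\bt}\big)(m^i+\sigma z^i),\qquad
B^\rho=\frac{g'(\rho)}N\sum_{i=1}^Nz^i\cdot B^i .
\end{gathered}
\end{equation}
This is a path-derivative gradient estimator \cite{rwd}. The last coordinate is the average of the $N$ updates that separate variance parameters would receive. The iteration is
\begin{equation}\label{eq.sgd}
\bt_{k+1}=\bt_k-\frac1NB_k(\bt_k).
\end{equation}
The step size is that of \cite{lln,clt} with $\kappa=1$; another fixed $\kappa$ only rescales time. The field $B_k$ uses a new data point $(x_k,y_k)$ and new independent standard Gaussian vectors $\Z^j_k$, in one of three ways.

\paragraph{Idealized SGD} We take $\hat z^j=z^j=\Z_k^j$ in \eqref{eq.B} and integrate over these vectors exactly.

\paragraph{\textit{Bayes-by-Backprop} (BbB) SGD} We take $\hat z^j=z^j=\Z_k^j$ for every $j$, without integrating.

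\paragraph{\textit{Minimal VI} (MiVI) SGD} We take $\hat z^j=\Z^1_k$ and $z^j=\Z^2_k$ for every $j$, so that only two Gaussian vectors are drawn at each step.

\subsection{Assumptions and infinite-width flow}

\paragraph{Assumptions} We denote by \textbf A the following set of conditions.
\begin{enumerate}
\item[\textbf{A1}.] The set $\mathsf X\times\mathsf Y\subset\R^n\times\R$ is compact and the $(x_k,y_k)$ are i.i.d.\ with law $\pi$. The data, the Gaussian vectors and $\bt_0$ are independent.
\item[\textbf{A2}.] The function $s$ is smooth, and it is bounded together with all its derivatives.
\item[\textbf{A3}.] The function $v$ is smooth, its derivatives of order at least $2$ are bounded, and $w\cdot\nabla v(w)\ge\lambda_0|w|^2-\lambda_1$ for some $\lambda_0,\lambda_1>0$. The prior satisfies a logarithmic Sobolev inequality $\KL(p|P_0^1)\le C\int|\nabla\log(p/P_0^1)|^2p$.
\item[\textbf{A4}.] The means $m_0^i$ are i.i.d.\ with a bounded density $\mu_0$ supported in a compact set $\mathsf K$. The parameter $\rho_0$ is independent of them and uniform on $[\bar\rho-1,\bar\rho]$.
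\end{enumerate}
The conditions on the data and on $s$ are those of \cite{clt}. Condition \textbf{A3} holds for the Gaussian prior used there, and also when $v$ is modified by a smooth function that is bounded with all its derivatives. We put $\bar\sigma=g(\bar\rho)$. Since $g'\le g$, we have $\bar\sigma/e\le\sigma_0\le\bar\sigma$.

\paragraph{The mean-field posterior} The next proposition reduces the distance to $\mathfrak P^N$ to the gap $\G$.

\begin{proposition}\label{pr.post}
Assume {\rm\textbf{A1}--\textbf{A3}}. Then $\F$ has a unique minimizer $p^\star$. It satisfies $p^\star\propto e^{-u_{p^\star}}$, and
\begin{equation}\label{eq.gap}
\G(p)=\KL(p|p^\star)+\tfrac12\|f_p-f_{p^\star}\|_\pi^2,\qquad \int\|f^N_{\bw}-f_{p^\star}\|_\pi^2\,\mathfrak P^N(\di\bw)\le\frac CN .
\end{equation}
For all $\bt\in(\R^{d+1})^N$ and $Q\in\{q^N_{\bt},Q^N_{\bt}\}$, we have $\KL(Q|\mathfrak P^N)\ge N\G(\bar q_{\bt})-C$. If all variances equal $\sigma^2$ and $\max_i|m^i|\le R$, then
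\begin{equation}\label{eq.upper}
\KL(Q^N_{\bt}|\mathfrak P^N)\le N\G(\bar q_{\bt})+C(1+R/\sigma)^d(1+\log N).
\end{equation}
\end{proposition}

\paragraph{The infinite-width flow}
A \emph{state} is a pair $(\mu,\sigma)$, where $\mu$ is a compactly supported probability measure on $\R^d$ and $\sigma>0$. To a state we associate
\begin{equation}\label{eq.state}
q=\mu*\gamma_\sigma,\qquad \psi=\log q+u_q,\qquad V=\gamma_\sigma*\psi,\qquad S=\langle\Delta V,\mu\rangle .
\end{equation}
Replacing sums by integrals in \eqref{eq.B}--\eqref{eq.sgd} gives the system
\begin{equation}\label{eq.flow}
\dot X_t(\xi)=-\nabla V_t(X_t(\xi)),\qquad \dot\rho_t=-g'(\rho_t)\,\sigma_t\,S_t,\qquad X_0(\xi)=\xi\in\mathsf K .
\end{equation}
Here $q_t$, $V_t$ and $S_t$ are those of the state $\mu_t=X_t\#\mu_0$, $\sigma_t=g(\rho_t)$. In particular $\partial_t\mu_t=\dv(\mu_t\nabla V_t)$. We study \eqref{eq.sgd} and \eqref{eq.flow} separately, so no limit theorem relating them is needed.

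\section{Main results: global convergence}\label{sec.main}

For a probability density $\mu$ and $\sigma>0$, let
\[
H(\mu)=\int\mu\log\mu,\qquad \Lambda(\sigma)=\int_1^\sigma\frac{\di\lambda}{\lambda(1-e^{-\lambda})^2}.
\]

\begin{theorem}\label{th.flow}
Assume {\rm\textbf A}. For every $\rho_0\in\R$, the system \eqref{eq.flow} has a unique solution in $\mathcal C^1(\R_+,\mathcal C(\mathsf K,\R^d)\times\R)$. Moreover:
\begin{enumerate}
\item The quantity $H(\mu_t)+\Lambda(\sigma_t)$ does not depend on $t$.
\item For every $\beta\in(0,1)$ there is $C>0$ such that, for all $t\ge2$,
\[
\KL(q_t|p^\star)+\tfrac12\|f_{q_t}-f_{p^\star}\|^2_\pi\le C(\log t)^{-\beta}.
\]
\end{enumerate}
\end{theorem}

Our main result is the corresponding statement for the three algorithms.

\begin{theorem}\label{th.sgd}
Assume {\rm\textbf A}, and let $(\bt_k)$ be generated by the idealized, the BbB or the MiVI version of \eqref{eq.sgd}. There is $\alpha>0$, depending only on $d$, with the following properties.
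\begin{enumerate}
\item Fix $\bar\rho\in\R$ and $\beta\in(0,1)$. There are $C$ and $N_0$ such that, for $N\ge N_0$, with probability at least $1-N^{-1/4}$,
\[
\frac1N\KL\big(Q^N_{\bt_{\lfloor Nt\rfloor}}\big|\mathfrak P^N\big)\le C(\log t)^{-\beta}\qquad\text{for all }t\in[2,N^\alpha].
\]
\item There are $C$ and $N_0$ such that, for $N\ge N_0$ and $\bar\sigma\in[N^{-\alpha},1]$, with probability at least $1-N^{-1/4}$,
\[
\frac1N\KL\big(Q^N_{\bt_{\lfloor Nt\rfloor}}\big|\mathfrak P^N\big)\le C\Big(\bar\sigma^2+\frac{\log(2/\bar\sigma)}{\sqrt t}\Big)\qquad\text{for all }t\in[2,N^\alpha].
\]
\end{enumerate}
\end{theorem}

By \eqref{eq.elbo}, along any sequence $t_N\to\infty$ with $t_N\le N^\alpha$, the iterates asymptotically maximize the ELBO over \emph{all} probability measures on $(\R^d)^N$. In particular, sharing the variance loses nothing in the limit. By Proposition~\ref{pr.post}, their predictive mean approaches the posterior predictive mean in $L^2(\pi)$. With $\bar\sigma=N^{-\alpha}$, the second item gives an error $O(N^{-\alpha/2}\log N)$ after $N^{1+\alpha}$ iterations.

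\begin{remark}
When $s=0$, we have $p^\star=e^{-v}$, and the algorithms perform VI with equally weighted Gaussian mixtures for this target. Theorems~\ref{th.flow} and~\ref{th.sgd} then give convergence to any target satisfying {\rm\textbf{A3}}, whatever its number of modes.
\end{remark}

\begin{remark}
Some spread of the initial means is necessary. If they all coincide, the idealized and MiVI schemes keep them equal, and $\bar q_{\bt_k}$ remains Gaussian. Training the variance is also necessary in general, since every weak limit of measures $\mu*\gamma_\sigma$ with a fixed $\sigma$ has variance at least $\sigma^2$ in each direction.
\end{remark}

We now turn to the usual ELBO, with a Gaussian prior and one variance per neuron. For a compactly supported probability measure $\bar\mu$ on $\R^{d+1}$, set $\bar q[\bar\mu]=\int q^1_\theta\,\bar\mu(\di\theta)$ and
\[
\mathscr L(\bar\mu)=\mathfrak R(f_{\bar q[\bar\mu]})+\int\KL(q_\theta^1|P_0^1)\,\bar\mu(\di\theta),\qquad
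U_{\bar\mu}(\theta)=\E\big[u_{\bar q[\bar\mu]}(m+g(\rho)\Z)\big]-d\log g(\rho).
\]
The functional $\mathscr L$ is the limit of the negative ELBO. By Theorem~1 and Lemma~2 of \cite{clt}, the empirical measures of the three original algorithms converge in probability to a curve $(\bar\mu_t)$, which is the image of the initial law $\bar\mu_0$ under the flow of $\dot\theta=-\nabla U_{\bar\mu_t}(\theta)$.

\begin{theorem}\label{th.neg}
Assume {\rm\textbf{A1}--\textbf{A2}} and let $P_0^1=\mathfrak N(m_{\rm pr},\sigma_{\rm pr}^2I_d)$.
\begin{enumerate}
\item If $p^\star\ne P_0^1$, there is $c>0$ such that $\liminf_{t\to\infty}\G(\bar q[\bar\mu_t])\ge c$ for every compactly supported $\bar\mu_0$.
\item Let $d=1$, $s(w,x)=\cos w$, $\mathsf Y=\{12\}$ and $P_0^1=\mathfrak N(0,1)$. Then, for every compactly supported $\bar\mu_0$ and all $t\ge0$,
\[
\mathscr L(\bar\mu_t)-\inf\mathscr L\ge13\,\bar\mu_0\big(\{5.3\le m\le7,\ g(\rho)\le1\}\big).
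\]
\end{enumerate}
\end{theorem}

By the first item and Proposition~\ref{pr.post}, at every large fixed time the original algorithms are at a KL divergence at least proportional to $N$ from the posterior. This remains true if their output is symmetrized after training.

Let us outline the proof of Theorems~\ref{th.flow} and~\ref{th.sgd}. The gap $\G$ is controlled by the Fisher information $\int|\nabla\psi|^2q$. Energy dissipation only controls the Gaussian averages $\nabla V$ of $\nabla\psi$, and only at the means. A Hermite expansion reduces the problem to showing that the higher derivatives of $V$ are also small at most of the means (Lemma~\ref{le.fisher}). A smooth function that is small while one of its derivatives is not can be so only on a thin set. We bound the mass of that set in terms of $H(\mu)$ (Lemma~\ref{le.small}). This mass enters the Fisher information with a factor $\sigma^2$, and the conservation law keeps the product $\sigma_t^2H(\mu_t)$ bounded above.

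At finite width the distribution of the means is atomic and has no entropy. We use instead the Jacobian determinant of the map $\bt_0\mapsto\bt_k$ with the noise held fixed. Its logarithm, divided by $N$, stays close to $\Lambda(\sigma_k)-\Lambda(\sigma_0)$. A change of variables then bounds the entropy of a fine histogram of the means. No Gronwall comparison with \eqref{eq.flow} is involved, and this is why polynomial times can be reached.

\section{Conclusion}\label{sec.concl}

Global convergence fails for the usual variational training of a wide two-layer BNN. It holds once the variational distribution is symmetrized and the variance is shared, and the limit is then the posterior. The three gradient estimators compared in \cite{clt} all enjoy the same guarantee.

Several questions remain. The conservation law uses the shared variance, and we do not know whether the symmetrized dynamics converges with one variance per neuron. We do not know whether the logarithmic rate is optimal, and the exponent $\alpha$ given by the proof deteriorates with $d$. Evaluating $\nabla\log\bar q_{\bt}$ at $N$ points costs $O(N^2)$ operations per step, against $O(N)$ for the original schemes. Finally, a divergence $o(N)$ identifies the distribution of the neurons and the predictive mean, but not the predictive variance, which is of order $1/N$. A central limit theorem at the end of training would be a natural way to study it.

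\newpage
\appendix

\section{Global convergence: proof of Theorems \ref{th.flow} and \ref{th.sgd}}\label{app.pos}

Unless stated otherwise, constants $C$ depend only on $d$, $s$, $v$, $\mathsf Y$, $\mu_0$ and an upper bound for $\sigma_0$. We use three elementary facts.
\begin{enumerate}
\item[\textbf I.] The function $u_p-v$ and each of its derivatives are bounded uniformly in $p$. Hence $|\nabla u_p(w)|\le C(1+|w|)$, and each derivative of $u_p$ of order at least $2$ is bounded uniformly in $p$.
\item[\textbf{II}.] If $\sigma=g(\rho)$, then $g'(\rho)=1-e^{-\sigma}$, so that $(\Lambda\circ g)'=1/(gg')$. Since $1-e^{-\sigma}\le\min(1,\sigma)$, and $1-e^{-\sigma}\ge\sigma/2$ for $\sigma\le1$, we have
\[
\Lambda'(\sigma)\ge\max(\sigma^{-1},\sigma^{-3}),\qquad \tfrac12(\sigma^{-2}-1)\le\max(-\Lambda(\sigma),0)\le2\sigma^{-2}.
\]
\item[\textbf{III}.] By Jensen's inequality, $\langle\log\varphi,\mu\rangle\le H(\mu)+\log\int\varphi$ for every bounded, compactly supported probability density $\mu$ and every integrable $\varphi>0$.
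\end{enumerate}

\subsection{The free energy and the posterior}

Let $\hat p$ be the probability density proportional to $e^{-u_p}$. Expanding the square gives, for all probability measures $p$ and $p'$,
\begin{equation}\label{eq.square}
\mathfrak R(f_{p'})=\mathfrak R(f_p)+\langle u_p-v,p'-p\rangle+\tfrac12\|f_{p'}-f_p\|_\pi^2 .
\end{equation}
Consequently, when $\F(p)<\infty$,
\begin{equation}\label{eq.sand}
\F(p')-\F(p)=\KL(p'|\hat p)-\KL(p|\hat p)+\tfrac12\|f_{p'}-f_p\|_\pi^2 .
\end{equation}

\begin{lemma}\label{le.lsi}
For every smooth positive probability density $p$ with $\F(p)<\infty$,
\[
\langle|\cdot|^2,p\rangle\le C(1+\G(p)),\qquad \G(p)\le C\int|\nabla\log p+\nabla u_p|^2p .
\]
\end{lemma}

\begin{proof}
By \textbf{A3}, $v(w)\ge\lambda_0|w|^2/4-C$. The entropy inequality then gives $\frac{\lambda_0}8\langle|\cdot|^2,p\rangle\le\KL(p|P_0^1)+C$. This proves the first bound, because $\mathfrak R\ge0$ and $\inf\F\le\F(P_0^1)\le C$. Taking the infimum over $p'$ in \eqref{eq.sand} gives $\G(p)\le\KL(p|\hat p)$. By the Holley--Stroock lemma \cite{hs}, multiplying a density by $e^{\varphi}$ multiplies its logarithmic Sobolev constant by at most $e^{\sup\varphi-\inf\varphi}$. The second bound thus follows from \textbf I and \textbf{A3}.
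\end{proof}

\begin{lemma}\label{le.chi}
Let $|m^i|\le R$ for $1\le i\le N$, and set $\gamma^i=\gamma_\sigma(\cdot-m^i)$ and $\bar q=\frac1N\sum_i\gamma^i$. Then
\[
\chi:=\frac1N\sum_{i=1}^N\int\frac{(\gamma^i)^2}{\bar q}\le C(1+R/\sigma)^d .
\]
\end{lemma}

\begin{proof}
Partition the ball of radius $R$ into at most $C(1+R/\sigma)^d$ cells of diameter at most $\sigma$. If $m^i$ and $m^j$ lie in the same cell, then $\int(\gamma^i)^2/\gamma^j=e^{|m^i-m^j|^2/\sigma^2}\le e$. Suppose that the cell of $m^i$ contains $n$ means. Keeping only these $n$ terms in $\bar q$ and using the convexity of $1/x$, we get $\int(\gamma^i)^2/\bar q\le eN/n$. Each cell therefore contributes at most $e$ to $\chi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr.post}]
The functional $\F$ is weakly lower semicontinuous and has compact sublevel sets, so it has a minimizer $p$. Apply \eqref{eq.sand} with $p'=(1-\varepsilon)p+\varepsilon\hat p$. By convexity of the divergence, $0\le-\varepsilon\KL(p|\hat p)+C\varepsilon^2$, so $p=\hat p$. Call this minimizer $p^\star$. Then \eqref{eq.sand} is the first identity in \eqref{eq.gap}, which also gives uniqueness.

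Applying \eqref{eq.square} with $p=p^\star$ and $p'=\frac1N\sum_i\delta_{w^i}$ shows that
\[
\mathfrak P^N(\di\bw)=Z_N^{-1}\exp\Big(-\frac N2\|f^N_{\bw}-f_{p^\star}\|^2_\pi\Big)(p^\star)^{\otimes N}(\di\bw).
\]
Under $(p^\star)^{\otimes N}$, the mean of $\|f^N_{\bw}-f_{p^\star}\|_\pi^2$ is at most $C/N$. Hence $e^{-C}\le Z_N\le1$ by Jensen's inequality, and the second claim in \eqref{eq.gap} follows.

Let $Q\in\{q^N_{\bt},Q^N_{\bt}\}$ and $\bar q=\bar q_{\bt}$. The average of the marginals of $Q$ is $\bar q$, so
\[
\KL(Q|(p^\star)^{\otimes N})=\KL(Q|\bar q^{\otimes N})+N\KL(\bar q|p^\star).
\]
Under $Q$, the variable $f^N_{\bw}(x)$ has mean $f_{\bar q}(x)$ and variance at most $C/N$. Therefore
\[
\big|\KL(Q|\mathfrak P^N)-N\G(\bar q)-\KL(Q|\bar q^{\otimes N})\big|\le C,
\]
and the lower bound follows.

For \eqref{eq.upper}, realize $Q^N_{\bt}$ as the law of $W^k=m^{\varsigma(k)}+\sigma\Z^k$, $1\le k\le N$, with $\varsigma$ a uniform permutation. Given $(\varsigma(j),W^j)_{j\le k}$, the density of $W^{k+1}$ is the average $\bar q_k$ of the $N-k$ unused $\gamma^i$. These form a uniform sample without replacement, so $\E\,\bar q_k=\bar q$ and $\E(\bar q_k-\bar q)^2\le\frac1{N-k}\frac1N\sum_i(\gamma^i)^2$ pointwise. The chain rule, convexity, and the bound of the KL divergence by the $\chi^2$ divergence give
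\[
\KL(Q^N_{\bt}|\bar q^{\otimes N})\le\sum_{k=0}^{N-1}\E\,\KL(\bar q_k|\bar q)\le\sum_{k=0}^{N-1}\frac{\chi}{N-k}\le\chi\,(1+\log N).
\]
Lemma~\ref{le.chi} concludes the proof.
\end{proof}

\subsection{Fisher information and propagation of smallness}

In this section $(\mu,\sigma)$ is a fixed state and $u=u_q$. In addition to \eqref{eq.state}, we set
\[
D=\langle|\nabla V|^2,\mu\rangle,\qquad J=\int|\nabla\psi|^2q .
\]
The function $\log q(w)+|w|^2/(2\sigma^2)$ is the logarithm of the Laplace transform of a compactly supported measure. So all derivatives of $\psi$ of order at least $2$ are bounded, which justifies the integrations by parts below. Since $S=\int\Delta\psi\;q$ and $\nabla q=(\nabla\psi-\nabla u)q$, we have
\begin{equation}\label{eq.ipp}
S=\int\Delta u\;q-\int|\nabla\log q|^2q\le C,\qquad J=-S+\int\nabla u\cdot\nabla\psi\;q .
\end{equation}

Let $(h_{\bn})_{\bn\in\mathbf N^d}$ be the orthonormal Hermite polynomials of the standard Gaussian measure. Define
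\[
a_{\bn}(m)=\E[\nabla u(m+\sigma\Z)h_{\bn}(\Z)],\qquad b_{\bn}(m)=\E[\nabla\psi(m+\sigma\Z)h_{\bn}(\Z)].
\]
Gaussian integration by parts gives $b_{\bn}=\sigma^{|\bn|}(\bn!)^{-1/2}\partial^{\bn}\nabla V$. In particular,
\begin{equation}\label{eq.rec}
b_0=\nabla V,\qquad \sigma\,\partial_jb_{\bn}=\sqrt{n_j+1}\;b_{\bn+e_j}.
\end{equation}
For an integer $K\ge1$ and $\eta>0$, we consider the set
\[
\mathsf B_{K,\eta}=\Big\{m\in\R^d:\ \sum_{|\bn|\le K}|b_{\bn}(m)|^2>\eta^2\Big\}.
\]

\begin{lemma}\label{le.fisher}
Suppose that $\langle|\cdot|^2,q\rangle\le M$, with $M\ge1$. For all integers $1\le r\le K$ and all $\eta>0$,
\begin{align}
J&\le-2S+C\sqrt{MD}+C\sigma^2,\label{eq.J1}\\
J&\le-2S+C\sqrt{MD}+C\sigma\eta+C\sigma^2\mu(\mathsf B_{K,\eta})+C_r\sigma^{2r}K^{-r}.\label{eq.J2}
\end{align}
\end{lemma}

\begin{proof}
By Parseval's identity,
\[
J=\sum_{\bn}\langle|b_{\bn}|^2,\mu\rangle,\qquad \int\nabla u\cdot\nabla\psi\;q=\sum_{\bn}\langle a_{\bn}\cdot b_{\bn},\mu\rangle .
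\]
Apply the same identity to the derivatives of order $r\ge1$ of $z\mapsto\nabla u(m+\sigma z)$. By \textbf I, this gives $\sum_{\bn}\binom{|\bn|}r|a_{\bn}(m)|^2\le C_r\sigma^{2r}$. Hence, for every $m$,
\begin{equation}\label{eq.tail}
\sum_{|\bn|\ge1}|a_{\bn}(m)|^2\le C\sigma^2,\qquad \sum_{|\bn|>K}|a_{\bn}(m)|^2\le C_r\sigma^{2r}K^{-r}.
\end{equation}

We split the pairs $(\bn,m)$ in the second sum into three groups. The term $\bn=0$ contributes at most $C\sqrt{MD}$, by \textbf I and the Cauchy--Schwarz inequality. The pairs with $1\le|\bn|\le K$ and $m\notin\mathsf B_{K,\eta}$ contribute at most $C\sigma\eta$. For the remaining pairs we use $a\cdot b\le(|a|^2+|b|^2)/2$ and \eqref{eq.tail}. They contribute at most
\[
\tfrac12J+C\sigma^2\mu(\mathsf B_{K,\eta})+C_r\sigma^{2r}K^{-r}.
\]
Together with \eqref{eq.ipp}, this proves \eqref{eq.J2}. Placing all pairs with $\bn\ne0$ in the third group proves \eqref{eq.J1}.
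\end{proof}

The next lemma transfers the smallness of $\nabla V$ to its derivatives. We write $\mathsf W_\infty(\mu,\tilde\mu)\le\varepsilon$ when the two measures have a coupling $(m,\tilde m)$ with $|m-\tilde m|\le\varepsilon$ almost surely.

\begin{lemma}\label{le.small}
For every $M\ge1$ there are $C_M$ and $T_0$ with the following property. Let $T\ge T_0$, $L=\log T$, $1\le K\le L$ and $\eta=T^{-1/4}$. Suppose that $\langle|\cdot|^2,q\rangle\le M$ and $\sigma\ge1/L$. Let $\tilde\mu$ be a bounded probability density with $\mathsf W_\infty(\mu,\tilde\mu)\le1/T$. Then
\[
\mu(\mathsf B_{K,\eta})\le\frac{C_M}L\Big(\sqrt{TD}+K\max(H(\tilde\mu),0)+K\log L\Big).
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $M$, and $L$ is large. Note that $\sigma^2\le M$ and that $\mu$ and $\tilde\mu$ have second moments at most $C$. Put $\delta=T^{-1/2}=e^{-L/2}$ and $\mathsf Q=[-L,L]^d$.

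\medskip\noindent\textbf{Step 1. Bounds on the derivatives.}
The vector $\sigma^2\nabla\log q(w)$ is the average of $m-w$ under $\mu(\di m)$ reweighted by $\gamma_\sigma(w-m)$. This weight is a decreasing function of $|m-w|$. By Chebyshev's association inequality,
\[
\sigma^2|\nabla\log q(w)|\le\int|m-w|\,\mu(\di m)\le|w|+C.
\]
Thus $|\nabla\psi(w)|\le CL^2(1+|w|)$, and $|b_{\bn}|\le L^4$ on $2\mathsf Q$ for every $\bn$. Let $\varphi$ be a coordinate of some $b_{\bn}$ with $|\bn|\le K$. Iterating \eqref{eq.rec}, we obtain for all $l\ge0$ and $1\le j\le d$
\begin{equation}\label{eq.der}
|\partial_j^l\varphi|\le L^{4+l}(L+l)^{l/2}\qquad\text{on }2\mathsf Q .
\end{equation}

\noindent\textbf{Step 2. Logarithmic derivatives.}
Restrict $\varphi$ to a segment of length $2L$ in $\mathsf Q$, parallel to $e_j$. Let $P$ be its Taylor polynomial of degree $l=\lceil L^5\rceil$ at the midpoint. By \eqref{eq.der} and $l!\ge(l/e)^l$, both $|\varphi-P|$ and $|\varphi'-P'|$ are bounded on the segment by
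\[
\frac{L^{l+1}\,L^{5+l}(2l)^{(l+1)/2}}{l!}\le L^6\sqrt{2l}\,\Big(\frac4{\sqrt L}\Big)^l\le\frac\delta2 .
\]
The zeros of $P$ and $P'$ cut the segment into at most $2l$ intervals on which $|P|$ is monotone (one interval suffices if $P$ is constant). On each of them, the integral of $|P'|/(\delta/2+|P|)$ is at most $\log(2+2L^4/\delta)\le L$. Therefore
\[
\int\frac{|\varphi'|}{\delta+|\varphi|}\le\int\frac{\delta/2+|P'|}{\delta/2+|P|}\le2L+2lL\le L^7 .
\]
Integrating over the other coordinates, we get
\begin{equation}\label{eq.logder}
\int_{\mathsf Q}\frac{|\partial_j\varphi|}{\delta+|\varphi|}\,\di m\le L^C .
\end{equation}

\noindent\textbf{Step 3. Use of the entropy.}
Let $F_k=\delta+\sum_{|\bn|\le k}|b_{\bn}|_1$, where $|\cdot|_1$ is the $\ell^1$ norm on $\R^d$. By \eqref{eq.rec}, $F_{k+1}-F_k\le\sigma\sum_{\varphi,j}|\partial_j\varphi|$, where $\varphi$ runs over the coordinates of the $b_{\bn}$ with $|\bn|=k$. For $k<K$ this sum has at most $L^C$ terms, and $F_k\ge\delta+|\varphi|$ for each of them. So \eqref{eq.logder} gives $\int_{\mathsf Q}F_{k+1}/F_k\le L^C$.

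Apply \textbf{III} to $\tilde\mu$ and to the function equal to $e^{-|m|^2}F_{k+1}/F_k$ on $\mathsf Q$ and to $e^{-|m|^2}$ elsewhere. This yields
\[
\int_{\mathsf Q}\log\frac{F_{k+1}}{F_k}\,\di\tilde\mu\le H(\tilde\mu)+C\log L .
\]
Summing over $0\le k<K$, we find
\begin{equation}\label{eq.chain}
\int_{\mathsf Q}\log\frac{F_K}\delta\,\di\tilde\mu\le\int_{\mathsf Q}\log\frac{F_0}\delta\,\di\tilde\mu+K\big(H(\tilde\mu)+C\log L\big).
\end{equation}

\noindent\textbf{Step 4. Return to $\mu$.}
Let $(m,\tilde m)$ be a coupling with $|m-\tilde m|\le1/T$. By \eqref{eq.der}, $F_0$ and $F_K$ are $L^C$-Lipschitz on $2\mathsf Q$. If $\tilde m\in\mathsf Q$, the values of either function at $m$ and $\tilde m$ therefore differ by at most $L^C/T\le\delta$. This has two consequences on the event $\{\tilde m\in\mathsf Q\}$.

First, $\log(F_0(\tilde m)/\delta)\le1+\sqrt d\,|\nabla V(m)|/\delta$. So the first term on the right of \eqref{eq.chain} is at most $1+\sqrt{dTD}$. Second, if $m\in\mathsf B_{K,\eta}$, then $F_K(\tilde m)\ge\eta$, that is, $\log(F_K(\tilde m)/\delta)\ge L/4$. Since $F_K\ge\delta$ everywhere, Markov's inequality gives
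\[
\mu(\mathsf B_{K,\eta})\le\tilde\mu(\mathsf Q^c)+\frac4L\Big(1+\sqrt{dTD}+K\big(H(\tilde\mu)+C\log L\big)\Big).
\]
Finally, $\tilde\mu(\mathsf Q^c)\le C/L^2$, which ends the proof.
\end{proof}

\subsection{Convergence along regular paths}

We isolate three properties that the flow and the algorithms have in common. Along a path of states we write $q_t$, $S_t$, $D_t$, $J_t$ for the associated quantities, and $\G_t=\G(q_t)$. Set $A=2+\log\|\mu_0\|_\infty$.

\begin{definition}
Let $\varepsilon\in[0,1]$. A measurable path of states $(\nu_t,\sigma_t)_{0\le t\le T}$, with $\nu_0$ supported in $\mathsf K$, is $\varepsilon$-regular if for all $0\le t\le t'\le T$:
\begin{enumerate}
\item[{\rm\textbf{P1}.}] $\G_{t'}+\int_t^{t'}D\le\G_t+\varepsilon$;
\item[{\rm\textbf{P2}.}] $\big|\Lambda(\sigma_t)-\Lambda(\sigma_0)+\int_0^tS\big|\le1$;
\item[{\rm\textbf{P3}.}] there is a bounded probability density $\tilde\nu_t$ with $\mathsf W_\infty(\nu_t,\tilde\nu_t)\le\varepsilon$ and $H(\tilde\nu_t)+\Lambda(\sigma_t)\le A+\Lambda(\sigma_0)$.
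\end{enumerate}
\end{definition}

\begin{lemma}\label{le.apriori}
Let $E_0=\log(2+1/\sigma_0)$. Along an $\varepsilon$-regular path, each of the quantities
\[
\G_t,\qquad\langle|\cdot|^2,q_t\rangle,\qquad\int_0^tD,\qquad-\int_0^tS
\]
is at most $CE_0$. Moreover, $\sigma_t\le C\sigma_0$ and $\sigma_t^{-2}\le C(1+t+\sigma_0^{-2})$.
\end{lemma}

\begin{proof}
We have $q_0\le C\sigma_0^{-d}$, $\langle v,q_0\rangle\le C$ and $\inf\F\ge0$, so $\G_0\le CE_0$. The first three bounds follow from \textbf{P1} and Lemma~\ref{le.lsi}. By \textbf{III} with $\varphi=e^{-|\cdot|^2}$, we have $H(\tilde\nu_t)\ge-CE_0$. Then \textbf{P3} gives
\begin{equation}\label{eq.Lup}
\Lambda(\sigma_t)-\Lambda(\sigma_0)\le CE_0,
\end{equation}
and the fourth bound follows from \textbf{P2}.

By \textbf{II}, $\Lambda(2\sigma_0)-\Lambda(\sigma_0)\ge\frac38\sigma_0^{-2}$. When $\sigma_0$ is smaller than some constant, this exceeds the right side of \eqref{eq.Lup}, so $\sigma_t\le2\sigma_0$. Otherwise $E_0\le C$, and $\Lambda'(\sigma)\ge1/\sigma$ gives $\log(\sigma_t/\sigma_0)\le C$. Lastly, \eqref{eq.ipp} and \textbf{P2} give $-\Lambda(\sigma_t)\le-\Lambda(\sigma_0)+Ct+1$. The bound on $\sigma_t^{-2}$ follows from \textbf{II}.
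\end{proof}

\begin{proposition}\label{pr.conv}
Let $T\ge2$, and consider a $(1/T)$-regular path on $[0,T]$. Then
\[
\G_T\le C\Big(\sigma_0^2+\frac{E_0}{\sqrt T}\Big)\qquad\text{and}\qquad\G_T\le C'(\log T)^{-\beta}
\]
for every $\beta\in(0,1)$, where $C'$ also depends on $\beta$ and on a positive lower bound for $\sigma_0$.
\end{proposition}

\begin{proof}
By \textbf{P1} and Lemma~\ref{le.lsi},
\begin{equation}\label{eq.aver}
\G_T\le\frac1T+\frac1T\int_0^T\G_t\,\di t\le\frac1T+\frac CT\int_0^TJ_t\,\di t .
\end{equation}
Insert \eqref{eq.J1} with $M=CE_0$. Lemma~\ref{le.apriori} and the Cauchy--Schwarz inequality give the first bound.

For the second bound, we let the constants depend on $\beta$ and on a lower bound for $\sigma_0$, so that $E_0\le C$. Since $\G_T\le C$, we may assume that $T$ is large. Fix an integer $r$ with $r/(r+1)>\beta$, and set $L=\log T$, $K=\lceil L^{1/(r+1)}\rceil$ and $\eta=T^{-1/4}$. The key consequence of \textbf{P3} and \textbf{II} is
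\begin{equation}\label{eq.key}
\sigma_t^2\max(H(\tilde\nu_t),0)\le\sigma_t^2\,(C+2\sigma_t^{-2})\le C .
\end{equation}
If $\sigma_t\ge1/L$, we combine \eqref{eq.J2}, Lemma~\ref{le.small} and \eqref{eq.key} to obtain
\[
J_t\le-2S_t+C\frac{\sqrt{TD_t}}L+C\frac{K\log L}L+CK^{-r}.
\]
If $\sigma_t<1/L$, the same inequality follows from \eqref{eq.J1}. Now $\frac1T\int_0^T\sqrt{TD_t}\,\di t\le(\int_0^TD)^{1/2}\le C$ and $-\int_0^TS\le C$. So \eqref{eq.aver} yields
\[
\G_T\le C\Big(\frac{K\log L}L+K^{-r}\Big)\le CL^{-r/(r+1)}\log L\le CL^{-\beta}.\qedhere
\]
\end{proof}

\subsection{The conservation law and proof of Theorem \ref{th.flow}}

\paragraph{Local existence and uniqueness.}
For $\mu=X\#\mu_0$ with $X\in\mathcal C(\mathsf K,\R^d)$, we have
\begin{equation}\label{eq.score}
\nabla\log q(w)=\frac1{\sigma^2}\int(X(\xi)-w)\,\mathsf p_w(\di\xi),\qquad \mathsf p_w(\di\xi)\propto e^{-|w-X(\xi)|^2/(2\sigma^2)}\mu_0(\di\xi).
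\end{equation}
The derivatives of this expression in $(w,X,\sigma)$ are means and covariances under the probability measure $\mathsf p_w$. They are bounded by a polynomial in $|w|$, $\|X\|_\infty$ and $1/\sigma$. Write $\nabla V(m)=\E[\nabla\psi(m+\sigma\Z)]$ and $\sigma S=\int\E[\Z\cdot\nabla\psi(m+\sigma\Z)]\,\mu(\di m)$. Using also \textbf{A2} and \textbf{A3}, we see that the right side of \eqref{eq.flow} is Lipschitz on bounded subsets of the Banach space $\mathcal C(\mathsf K,\R^d)\times\R$. There is thus a unique maximal solution.

\paragraph{The conservation law.}
The map $X_t$ is the restriction to $\mathsf K$ of the flow of $-\nabla V_t$. The spatial derivatives of this field are bounded, locally uniformly in time. So this flow is a smooth diffeomorphism of $\R^d$, and Liouville's formula gives
\[
\mu_t(X_t(\xi))=\mu_0(\xi)\exp\int_0^t\Delta V_{t'}(X_{t'}(\xi))\,\di t' .
\]
Taking logarithms and integrating against $\mu_0$, we get $H(\mu_t)=H(\mu_0)+\int_0^tS$. On the other hand, \textbf{II} and \eqref{eq.flow} give $\frac{\di}{\di t}\Lambda(\sigma_t)=-S_t$. This proves the first item on the interval of existence.

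\paragraph{Global existence and convergence.}
Along any $\mathcal C^1$ curve $(X_t,\rho_t)$, the function $\psi_t$ has quadratic growth and $\partial_tq_t$ has Gaussian tails, locally uniformly in $t$. We may therefore differentiate under the integral. Using $\partial_\sigma\gamma_\sigma=\sigma\Delta\gamma_\sigma$, we find
\begin{equation}\label{eq.diff}
\frac{\di}{\di t}\G_t=\int\psi_t\,\partial_tq_t=\int\nabla V_t(X_t)\cdot\dot X_t\,\di\mu_0+g'(\rho_t)\sigma_tS_t\,\dot\rho_t .
\end{equation}
Along the solution this is at most $-D_t$. The solution is therefore $0$-regular, with $\tilde\nu_t=\mu_t$. By Lemma~\ref{le.apriori}, $\rho_t$ is bounded on bounded time intervals. By \eqref{eq.score}, $\|\dot X_t\|_\infty\le C(1+\sigma_t^{-2})(1+\|X_t\|_\infty)$. Hence the solution is global. The second item follows from Proposition~\ref{pr.conv} and \eqref{eq.gap}. \qed

\subsection{Finite width and proof of Theorem \ref{th.sgd}}

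Set $T=N^\alpha$ and $\ell=T^2$. The letter $c$ denotes exponents that depend only on $d$ and may change from line to line. We choose $\alpha=\alpha(d)$ so small that $\ell^c\le N^{1/10}$ for each of the finitely many exponents $c\ge1$ that appear. We then take $N$ large, so that constants and powers of $\log N$ can be absorbed into $\ell$. In both items of the theorem we may assume $1/(eT)\le\sigma_0\le C$.

A parameter $\bt$ defines the state $(\frac1N\sum_i\delta_{m^i},g(\rho))$, for which $q=\bar q_{\bt}$. We equip $\R^{Nd+1}$ with the norm $\|\bt\|=\max(|m^1|,\dots,|m^N|,|\rho|)$, and matrices with the induced operator norm. We work in the open convex set
\[
\mathcal O=\big\{\bt:\ 1/\ell<g(\rho)<\ell,\ \max_i|m^i|<\ell^3\big\},
\]
on which $|\rho|\le\ell$ and $g'(\rho)\ge1/(2\ell)$. Define
\[
\bar B=\big(\nabla V(m^1),\dots,\nabla V(m^N),\,g'(\rho)\sigma S\big),\qquad [B,B']=\frac1N\sum_{i=1}^NB^i\cdot B'^i+B^\rho B'^\rho .
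\]
By the computation \eqref{eq.diff}, the differential of $\bt\mapsto\G(\bar q_{\bt})$ is $[\bar B,\cdot\,]$. Note that $[\bar B,\bar B]\ge D$.

Let $\zeta_k$ be one plus the largest norm of the Gaussian vectors drawn at step $k$, with $\zeta_k=1$ for the idealized scheme. Each moment of $\zeta_k$ is bounded by a power of $\log N$.

\begin{lemma}\label{le.step}
For each of the three schemes and every fixed $\bt\in\mathcal O$, writing $\mathrm J$ for the Jacobian matrix with respect to $\bt$:
\begin{enumerate}
\item[(i)] $\|B_k\|+\|\mathrm JB_k\|\le(\ell\zeta_k)^c$, and $|B_k^i-\nabla v(m^i)|\le C\ell(\zeta_k+\sqrt{\log N})$ for all $i$;
\item[(ii)] $\|\E B_k-\bar B\|\le C/N$ and $\|\bar B\|+\|\mathrm J\bar B\|\le\ell^c$;
\item[(iii)] $\big|\frac1N\E[\dv B_k]-S\big|\le\ell^c/\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to treat BbB and MiVI, since the idealized field is the average of the BbB field over the Gaussian vectors. We drop the index $k$ and put $w^i=m^i+\sigma z^i$. With the notation of Lemma~\ref{le.chi}, let $p_j=\gamma^j/(Nq)$, so that $\sum_jp_j=1$.

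(i) Fix $i$, and let $\xi_j=z^i+(m^i-m^j)/\sigma$. Then
\[
\nabla\log q(w^i)=-\frac1\sigma\sum_jp_j(w^i)\,\xi_j,\qquad p_j(w^i)=\frac{e^{-|\xi_j|^2/2}}{\sum_le^{-|\xi_l|^2/2}} .
\]
On $\mathcal O$, the $\xi_j$ and their derivatives in any direction of norm $1$ are bounded by $(\ell\zeta)^c$. The derivative of the weighted average above is the sum of a mean and a covariance under the weights $p_j(w^i)$. It is therefore also bounded by $(\ell\zeta)^c$, with no dependence on the number of terms. The other terms of $B^i$ are handled by \textbf{A2} and \textbf{A3}, and $B^\rho$ is an average of the $g'(\rho)z^i\cdot B^i$. This proves the first bound.

The second bound uses an inequality from \cite{jz}. By Jensen's inequality and $\xi_i=z^i$,
\[
\exp\Big(\frac12\sum_jp_j(w^i)|\xi_j|^2\Big)\le\frac N{\sum_le^{-|\xi_l|^2/2}}\le Ne^{|z^i|^2/2}.
\]
Hence $|\nabla\log q(w^i)|\le\ell\,(2\log N+|z^i|^2)^{1/2}$. Moreover $|\mathsf r\nabla s|\le C$ and $|\nabla v(w^i)-\nabla v(m^i)|\le C\ell\zeta$.

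(ii) For MiVI we have $\E[\mathsf r\,|\,z^i,x,y]=f_q(x)-y$. For BbB only one term of $\mathsf r$ depends on $z^i$, so the same identity holds up to an error at most $C/N$. Thus $\E B^i=\E\nabla\psi(w^i)=\nabla V(m^i)$ and $\E[z^i\cdot B^i]=\sigma\Delta V(m^i)$, exactly for MiVI and up to $C/N$ for BbB. In particular $\bar B$ is the mean of the MiVI field, and its bounds follow from (i).

(iii) The field $B^i$ depends on $m^i$ through $w^i$, through $\mathsf r$ and through $q$. Since $\nabla_{m^i}\log q(w)=p_i(w)(w-m^i)/\sigma^2$ at fixed $w$, we get
\begin{align*}
\dv_{m^i}B^i={}&\big(\mathsf r\,\Delta s(\cdot,x)+\Delta v+\Delta\log q\big)(w^i)+\frac1N\nabla s(m^i+\sigma\hat z^i,x)\cdot\nabla s(w^i,x)\\
&+\dv_w\Big(p_i(w)\frac{w-m^i}{\sigma^2}\Big)\Big|_{w=w^i}.
\end{align*}
As in (ii), the first line has expectation $\Delta V(m^i)+O(1/N)$. By Gaussian integration by parts, the second line has expectation $\sigma^{-2}\E[p_i(w^i)|z^i|^2]\ge0$. We have $p_i^2\le p_i$ and $\frac1N\sum_i\E[p_i(w^i)]=\chi/N$. The Cauchy--Schwarz inequality and Lemma~\ref{le.chi} thus give
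\[
\frac1N\sum_{i=1}^N\sigma^{-2}\E[p_i(w^i)|z^i|^2]\le C\ell^2\sqrt{\chi/N}\le\ell^c/\sqrt N .
\]
The remaining term of the divergence satisfies $\frac1N\E|\partial_\rho B^\rho|\le\ell^c/N$ by (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.sgd}]
Let $\tau$ be the first index $k$ with $\bt_k\notin\mathcal O$. For large $N$ we have $\tau\ge1$. Let $\Omega_1$ be the event that $\zeta_k\le\ell$ for all $k\le NT$. By the Gaussian tail bound, its complement has probability at most $1/N$. A subscript $k$ on $\G$, $S$, $\sigma$ or $\bar B$ refers to $\bt_k$.

On $\Omega_1$, the map $\Phi_k=\mathrm{id}-\frac1NB_k$ satisfies $\|\mathrm J\Phi_k-I\|\le\ell^c/N<1/2$ on the convex set $\mathcal O$. It is therefore injective there and has positive Jacobian determinant. For $k<\tau$, set
\[
\mathcal J_k=\prod_{j<k}\det\mathrm J\Phi_j(\bt_j).
\]

\noindent\textbf{Step 1. Three approximate identities.}
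On $\Omega_1$, for $j+1<\tau$ and $j\le NT$, we have
\begin{align*}
\G_{j+1}-\G_j&=-\frac1N\Xi^1_j+O(\ell^c/N^2),&\Xi_j^1&=[\bar B,B_j](\bt_j),\\
\Lambda(\sigma_{j+1})-\Lambda(\sigma_j)&=-\frac1N\Xi^2_j+O(\ell^c/N^2),&\Xi_j^2&=\frac{B_j^\rho(\bt_j)}{\sigma_jg'(\rho_j)},\\
\frac1N\log\det\mathrm J\Phi_j(\bt_j)&=-\frac1N\Xi^3_j+O(\ell^c/N^2),&\Xi_j^3&=\frac1N\dv B_j(\bt_j).
\end{align*}
The first two lines are Taylor expansions along the segment $[\bt_j,\bt_{j+1}]\subset\mathcal O$, by Lemma~\ref{le.step} and \textbf{II}. The third holds because the $Nd+1$ complex eigenvalues of $\frac1N\mathrm JB_j$ have modulus at most $\ell^c/N$.

We now condition on $\bt_0$ and on the noise of the steps before $j$, without restricting to $\Omega_1$. On $\{j<\tau\}$, Lemma~\ref{le.step} shows that the conditional means of $\Xi^1_j$, $\Xi^2_j$ and $\Xi^3_j$ are $[\bar B_j,\bar B_j]$, $S_j$ and $S_j$, up to $\ell^c/\sqrt N$. Their conditional second moments are at most $\ell^c$. Consider the three martingales with increments $\frac1N\mathbf 1_{j<\tau}$ times the conditionally centered $\Xi_j$. Their variances at time $\lfloor NT\rfloor$ are at most $\ell^c/N$. By Doob's inequality, they stay bounded by $N^{-1/4}$ up to that time on an event $\Omega_2$ of probability at least $1-\ell^c/\sqrt N$.

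On $\Omega_1\cap\Omega_2$, for all $k<\tau$ with $k\le NT$, the following relations therefore hold with errors at most $2N^{-1/4}$:
\begin{equation}\label{eq.three}
\G_k-\G_0\simeq-\frac1N\sum_{j<k}[\bar B_j,\bar B_j],\qquad
\Lambda(\sigma_k)-\Lambda(\sigma_0)\simeq-\frac1N\sum_{j<k}S_j\simeq\frac1N\log\mathcal J_k .
\end{equation}

\noindent\textbf{Step 2. From the Jacobian to the entropy.}
Fix the data and the Gaussian vectors, so that $\Omega_1$ holds. The map $\bt_0\mapsto\bt_k$ is injective on the open set $\{\tau>k\}$. It takes values in $\mathcal O$ and has Jacobian determinant $\mathcal J_k$. The vector $\bt_0$ is independent of the noise, and its density is at most $\|\mu_0\|_\infty^N$ by \textbf{A4}. For every deterministic probability density $\varphi$ on $\R^d$, a change of variables gives
\[
\E\Big[\mathbf 1_{\Omega_1}\mathbf 1_{\tau>k}\,\mathcal J_k\prod_{i=1}^N\varphi(m_k^i)\Big]\le\|\mu_0\|_\infty^N\int_{\mathcal O}\prod_{i=1}^N\varphi(m^i)\,\di\bt\le2\ell\,\|\mu_0\|_\infty^N .
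\]
By Markov's inequality, outside an event of probability at most $2\ell e^{-N}$, we have on $\Omega_1\cap\{\tau>k\}$
\begin{equation}\label{eq.vol}
\frac1N\sum_{i=1}^N\log\varphi(m_k^i)+\frac1N\log\mathcal J_k\le1+\log\|\mu_0\|_\infty .
\end{equation}

Partition $\R^d$ into congruent cubes of diameter $1/T$. The \emph{histogram} of $N$ points is the density obtained by spreading the mass $1/N$ of each point uniformly over its cube. At most $\ell^c$ cubes meet the ball of radius $\ell^3$. Hence the parameters in $\mathcal O$ produce at most $(N+1)^{\ell^c}$ different histograms. We take a union bound over these histograms and over $k\le NT$. This gives an event $\Omega_3$, of probability at least $1-e^{-N/2}$, such that on $\Omega_1\cap\Omega_3$ the bound \eqref{eq.vol} holds for all of them and all $k<\tau$ with $k\le NT$.

We may then take for $\varphi$ the histogram $\tilde\nu_k$ of the points $m_k^i$ themselves. For this choice the first term of \eqref{eq.vol} equals $H(\tilde\nu_k)$. With \eqref{eq.three}, we obtain on $\Omega_\star=\Omega_1\cap\Omega_2\cap\Omega_3$
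\begin{equation}\label{eq.cons}
H(\tilde\nu_k)+\Lambda(\sigma_k)\le A+\Lambda(\sigma_0)\qquad\text{for }k<\tau,\ k\le NT .
\end{equation}
For large $N$, the event $\Omega_\star$ has probability at least $1-N^{-1/4}$.

\medskip\noindent\textbf{Step 3. The iterates stay in $\mathcal O$.}
We work on $\Omega_\star$ and consider the path whose state at time $t$ is that of $\bt_{\lfloor Nt\rfloor}$. Replacing the sums in \eqref{eq.three} by time integrals costs at most $\ell^c/N$. By \eqref{eq.three} and \eqref{eq.cons}, this path is $(1/T)$-regular on every interval $[0,t]$ with $t\le T$ and $\lfloor Nt\rfloor<\tau$.

Let $k<\tau$ with $k\le NT$. Lemma~\ref{le.apriori} gives $\sigma_k\le C$ and $\sigma_k^{-2}\le C\ell$, so that $2/\ell\le\sigma_k\le\ell/2$. For $j\le k$, Lemma~\ref{le.step}(i) and \textbf{A3} give
\[
|m^i_{j+1}|^2\le|m_j^i|^2-\frac2N\big(\lambda_0|m_j^i|^2-\lambda_1\big)+\frac{C\ell^2}N|m_j^i|+\frac{\ell^c}{N^2}
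\le\Big(1-\frac{\lambda_0}N\Big)|m_j^i|^2+\frac{C\ell^4}N .
\]
Hence $|m^i_{k+1}|\le C\ell^2<\ell^3$. Also $|\sigma_{k+1}-\sigma_k|\le\ell^c/N<1/\ell$. Thus $\bt_{k+1}\in\mathcal O$. By induction $\tau>NT$, and the path is $(1/T)$-regular on $[0,T]$.

\medskip\noindent\textbf{Step 4. End of the proof.}
For every $t\in[2,T]$, the path is in particular $(1/t)$-regular on $[0,t]$, so Proposition~\ref{pr.conv} applies at time $t$. By \eqref{eq.upper} with $R=\ell^3$,
\[
\frac1N\KL\big(Q^N_{\bt_{\lfloor Nt\rfloor}}\big|\mathfrak P^N\big)\le\G_{\lfloor Nt\rfloor}+\frac{\ell^c}N\le\G_{\lfloor Nt\rfloor}+\frac1t .
\]
Since $\bar\sigma/e\le\sigma_0\le\bar\sigma$, the second bound of Proposition~\ref{pr.conv} gives the first item of the theorem, and the first bound gives the second item.
\end{proof}

\section{The usual ELBO: proof of Theorem \ref{th.neg}}\label{app.neg}

\paragraph{Proof of the first item.}
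Write $\sigma=g(\rho)$. By \textbf I, uniformly in $\bar\mu$ and $\theta$,
\[
\nabla_mU_{\bar\mu}=\frac{m-m_{\rm pr}}{\sigma_{\rm pr}^2}+O(1),\qquad \partial_\sigma U_{\bar\mu}=\frac{d\,\sigma}{\sigma_{\rm pr}^2}-\frac d\sigma+O(1).
\]
So the field $-\nabla U_{\bar\mu}$ points inwards on the boundary of every large set $\{|m|\le R,\ |\rho|\le R\}$, and the supports of the $\bar\mu_t$ remain in a compact set. For the same reason, all critical points of all the functions $U_{\bar\mu}$ lie in one compact set $\Theta$. The dissipation $\langle|\nabla U_{\bar\mu}|^2,\bar\mu\rangle$ is weakly continuous on the probability measures supported in any given compact set. Hence the set $\mathcal S$ of probability measures on $\Theta$ with zero dissipation is compact.

Along the flow, $\frac{\di}{\di t}\mathscr L(\bar\mu_t)=-\langle|\nabla U_{\bar\mu_t}|^2,\bar\mu_t\rangle$ and $\mathscr L\ge0$. The dissipation is thus integrable in time. It is also uniformly continuous in time, since the velocities are bounded. It therefore tends to $0$, and every limit point of $(\bar\mu_t)$ belongs to $\mathcal S$. The map $\bar\mu\mapsto\G(\bar q[\bar\mu])$ is lower semicontinuous. We let $c$ be its minimum on $\mathcal S$, which does not depend on $\bar\mu_0$. It remains to show that $c>0$.

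Suppose that $\bar q[\bar\mu]=p^\star$ for some $\bar\mu\in\mathcal S$, and put $u=u_{p^\star}$. Let $\theta\sim\bar\mu$ be independent of $\Z$. Then $W=m+\sigma\Z$ has law $p^\star\propto e^{-u}$. The condition $\partial_\sigma U_{\bar\mu}(\theta)=0$ reads $\E[\Z\cdot\nabla u(W)\,|\,\theta]=d/\sigma$. Integrating by parts first against $p^\star$ and then against the law of $\Z$, we get
\[
\E|\nabla u(W)|^2=\E\,\Delta u(W)=\E\Big[\nabla u(W)\cdot\frac{\Z}\sigma\Big]=\E\,\frac d{\sigma^2}=\E\Big|\frac{\Z}\sigma\Big|^2 .
\]
It follows that $\E|\nabla u(W)-\Z/\sigma|^2=0$. For some $\theta$ we thus have $\nabla u(m+\sigma z)=z/\sigma$ for all $z$, so $u$ is a quadratic polynomial. Then $u-v$ is a bounded polynomial, hence a constant, and $p^\star=P_0^1$. This contradicts the assumption.

\paragraph{Proof of the second item.}
Up to an additive constant,
\[
U_{\bar\mu_t}=-\lambda(t)\,e^{-\sigma^2/2}\cos m+\frac{m^2+\sigma^2}2-\log\sigma,\qquad \lambda(t)=12-f_{\bar q[\bar\mu_t]}\ge11 .
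\]
Consider the boundary of $\mathsf D=\{5.3\le m\le7,\ \sigma\le1\}$. At $m=5.3$ we have $\sin m<-0.83$ and $e^{-\sigma^2/2}>0.6$, so $\partial_mU<5.3-11\times0.6\times0.83<0$. At $m=7$ we have $\sin m>0$, so $\partial_mU>0$. At $\sigma=1$ we have $\partial_\sigma U=\lambda(t)e^{-1/2}\cos m>0$. Hence $\mathsf D$ is forward invariant, and $\bar\mu_t(\mathsf D)\ge\bar\mu_0(\mathsf D)$.

Now translate the part of $\bar\mu_t$ that lies in $\mathsf D$ by one period of the cosine towards the origin. The predictor does not change, and the translated means lie in $[-1,1]$. So $\mathscr L$ decreases by at least $\frac12(5.3^2-1)\,\bar\mu_t(\mathsf D)\ge13\,\bar\mu_0(\mathsf D)$. \qed

\end{document}
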